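\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Mh}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Cu}{\mathcal{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title[Exact null controllability of semi-discrete stochastic parabolic equations]{Nondegenerate noise couplings restore exact, mesh-uniform null controllability of semi-discrete stochastic parabolic equations in arbitrary dimension}
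\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93B05, 93B07, 60H15, 65M06}
\keywords{Semi-discrete stochastic parabolic equations, uniform null controllability, measurable coefficients, pointwise control.}

\begin{abstract}
We study finite-difference forward stochastic parabolic equations on the unit cube in arbitrary dimension, with Dirichlet conditions, no convection, a localized control in the drift and distributed controls in the diffusion. In general they are not null controllable, and Carleman estimates leave a remainder $\phi(h)$. We show that the remainder disappears if the diffusion controls also enter the drift, through coefficients that quantitatively separate the points of the domain. One may take $n$ noises with coefficients $\varepsilon x_1,\dots,\varepsilon x_n$, or one noise whose coefficient switches between these. When the principal coefficients and the reduced potential are deterministic and independent of time, the state can then be driven exactly to zero at a cost independent of the mesh size, with a scalar drift control that may act at a single interior node. The principal coefficients need only lie between two positive constants. The result extends to the continuous equation with measurable coefficients, where it can fail without the coupling. For smooth principal coefficients and an open control region, we also obtain exact, mesh-uniform null controllability without the coupling, from an arbitrarily small random potential $b(x)\sin B(t)$, under a condition on $\nabla b$ that is sharp for affine $b$.
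\end{abstract}
\maketitle

\section{Introduction}

Fix a complete probability space $(\Omega,\F,\mathbb P)$ carrying independent standard real Brownian motions $B_1,\dots,B_m$, and let $\mathbb F=\{\F_t\}_{t\ge0}$ be their augmented filtration. For a Hilbert space $H$, we write $L^2_{\F_t}(\Omega;H)$ for the square integrable $\F_t$-measurable random variables, and $L^2_{\mathbb F}(0,T;H)$ for the square integrable progressively measurable processes. The norm of $L^2(\Omega)$ is $\|\cdot\|_\Omega$. Since $\F_0$ is trivial, initial data are deterministic.

Let $T>0$, $n\ge2$, let $G\subset\R^n$ be a bounded Lipschitz domain, and let $\gamma(x)$ be a symmetric, uniformly elliptic matrix. Our model is
\begin{equation}\label{eq:cont}
dy-\operatorname{div}(\gamma\nabla y)\,dt=\Big(a_2y+U+\sum_{k=1}^m a_4^kv_k\Big)dt+\sum_{k=1}^m(a_3^ky+v_k)\,dB_k
\end{equation}
in $G\times(0,T)$, with $y=0$ on $\partial G$ and $y(0)=y_0$. The drift control $U$ is localized, and the diffusion controls $v_k$ act in all of $G$. The terms $a_4^kv_k$ describe a side effect of the diffusion controls on the drift. Such a term appears in \cite{LuZhang} and in an earlier arXiv version of \cite{LPP}, where it is handled as a perturbation. When $m=1$ we drop the index $k$.

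Null controllability of stochastic heat equations was considered in \cite{BRT}, and was proved with two controls in \cite{TZ} by a Carleman estimate. The diffusion control can be omitted when the noise coefficient does not depend on $x$ \cite{Lu} (see \cite{LWa} for an analytic coefficient), but not in general \cite{HL}. These positive results require a regular principal part, and for good reason. For $n\ge3$ there are H\"older continuous matrices $\gamma$ such that $\operatorname{div}(\gamma\nabla\cdot)$ has a compactly supported eigenfunction \cite{Fi}. If $a_2=a_4^k=0$ and $U$ vanishes on its support, no control affects the corresponding Fourier coefficient of $\E y$.

We now describe the semi-discrete setting, following \cite{LPP}. Let $G=(0,1)^n$, $N\in\mathbb N$, $h\triangleq1/(N+1)$ and $\Mh\triangleq G\cap h\mathbb Z^n$. Functions on $\Mh$ are extended by zero. The dual meshes and the difference operators are
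\[
\Mh_i^*\triangleq\big(\Mh+\tfrac h2e_i\big)\cup\big(\Mh-\tfrac h2e_i\big),\qquad D_iw(x)\triangleq\frac{w(x+\frac h2e_i)-w(x-\frac h2e_i)}{h}.
\]
For a finite set $\mathcal W$ we put $\int_{\mathcal W}w\triangleq h^n\sum_{x\in\mathcal W}w(x)$, which defines $L^2_h(\mathcal W)$. Given $\gamma_i:\Mh_i^*\to(0,\infty)$, the semi-discrete system is
\begin{equation}\label{eq:disc}
dy-\sum_{i=1}^nD_i(\gamma_iD_iy)\,dt=\Big(a_2y+U+\sum_{k=1}^m a_4^kv_k\Big)dt+\sum_{k=1}^m(a_3^ky+v_k)\,dB_k
\end{equation}
in $\Mh\times(0,T)$, with $y(0)=y_0$. We let $X$ stand for either $\Mh$ or $G$, and we write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the inner product and the norm of $L^2(X)$, meaning $L^2_h(\Mh)$ or $L^2(G)$.

On the mesh, even constant coefficients produce an obstruction. For $n=2$, Kavian's function (see \cite{Zu})
\begin{equation}\label{eq:kavian}
\psi(ih,jh)\triangleq(-1)^i\ \text{ if }i=j,\qquad \psi(ih,jh)\triangleq0\ \text{ if }i\ne j,
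\end{equation}
satisfies $(D_1^2+D_2^2)\psi=-4h^{-2}\psi$. Lecaros, P\'erez and Prado \cite{LPP} deduce that \eqref{eq:disc}, with $\gamma_i=1$ and $a_2=a_3=a_4=0$, is not null controllable from a region that misses the diagonal. For $m=1$, regular $\gamma_i$, adapted lower order terms and an open control region, they prove instead that uniformly bounded controls achieve $\E\|y(T)\|^2\le C\phi(h)\|y_0\|^2$, with $\phi(h)\to0$ rapidly. This property is called $\phi$-null controllability.

This relaxed notion comes from the deterministic theory \cite{BHL,BL}. It was established for one-dimensional stochastic equations in \cite{Zh}, and the recent works \cite{BJW,LPP2,LWb} also end with a remainder. Exact null controllability with a mesh-independent cost is known in one dimension, for the heat equation \cite{LZ} and for stochastic equations \cite{LWc}. The removal of the remainder and the treatment of heterogeneous networks are raised as open problems, for deterministic semilinear systems, in \cite{RZ}.

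We show that both obstructions, the one due to the mesh and the one due to rough coefficients, disappear when the noise is coupled to the equation in a way that distinguishes the points of the domain. The coupling may be arbitrarily weak.

\smallskip
\noindent\textbf{Assumption.} There are $\Gamma\ge1$ and $\ell\in\mathbb N$ with the following properties.
\begin{itemize}
\item[(A1)] The $\gamma_i$ are deterministic and independent of $t$, and $\Gamma^{-1}\le\gamma_i\le\Gamma$. (If $X=G$, the matrix $\gamma(x)$ is measurable, with eigenvalues in $[\Gamma^{-1},\Gamma]$.) The coefficients $a_2,a_3^k$ are bounded and progressively measurable, and the \emph{reduced potential} $a\triangleq a_2-\sum_ka_3^ka_4^k$ is a deterministic function of $x$ alone, with $|a|\le\Gamma$.
\item[(A2)] There is a Borel map $\beta=(\beta_1,\dots,\beta_\ell):X\to\R^\ell$ such that
\[
|\beta(x)|\le\Gamma,\qquad|\beta(x)-\beta(x')|\ge\Gamma^{-1}|x-x'|\qquad(x,x'\in X),
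\]
and one of the following holds:
\begin{itemize}
\item[(i)] $m=\ell$ and $a_4^k(t,x)=\beta_k(x)$ for every $k$;
\item[(ii)] $m=1$ and $a_4(t,x)=\beta_j(x)$, where $j\equiv\lfloor T/(T-t)\rfloor\pmod\ell$.
\end{itemize}
\item[(A3)] The actuator $g\in L^2(X)$ is nonnegative and $\int_Xg\le\Gamma$. Moreover $\int_{\{\delta\ge1/\Gamma\}}g\ge\Gamma^{-1}$, where $\delta(x)$ is the distance from $x$ to $\partial G$ in the maximum norm.
\end{itemize}

\begin{theorem}\label{th:disc}
Let $X=\Mh$ and assume {\rm(A1)--(A3)}. For every $y_0\in L^2_h(\Mh)$ there are $u\in L^2_{\mathbb F}(0,T;\R)$ and $v_1,\dots,v_m\in L^2_{\mathbb F}(0,T;L^2_h(\Mh))$ such that the solution of \eqref{eq:disc} with $U=g(x)u(t)$ satisfies $y(T)=0$ almost surely, and
\begin{equation}\label{eq:cost}
\E\int_0^T\Big(|u|^2+\sum_{k=1}^m\|a_3^ky+v_k\|^2\Big)dt\le C_T\|y_0\|^2.
\end{equation}
The constant $C_T$ depends only on $n,\ell,\Gamma$ and $T$. In particular it does not depend on $h$. For $T\le1$ we have $C_T\le e^{C/T^5}$ with $C=C(n,\ell,\Gamma)$.
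\end{theorem}

\begin{remark}
The map $\beta(x)=\varepsilon x$ is admissible for every $\varepsilon\ne0$. The $\gamma_i$ may vary arbitrarily from edge to edge and from mesh to mesh. For small $h$ one may take $g=\chi_{G_0\cap\Mh}$, with $G_0\subset G$ nonempty and open. One may also take the discrete Dirac mass $g=h^{-n}\chi_{\{x_0\}}$ at any node with $\delta(x_0)\ge1/\Gamma$. Estimate \eqref{eq:cost} bounds the $v_k$ themselves if $a_3^k=0$. By the energy estimate for $y$, it also does so if $\|a_3^k\|_\infty$ and $\|g\|$ are bounded independently of $h$.
\end{remark}

The proof applies equally to the continuous equation.

\begin{theorem}\label{th:cont}
Let $X=G$ be a bounded Lipschitz domain and assume {\rm(A1)--(A3)}. Then the conclusion of Theorem \ref{th:disc} holds for \eqref{eq:cont}, with $L^2(G)$ in place of $L^2_h(\Mh)$ and with constants that also depend on $G$.
\end{theorem}

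Here $\gamma$ is merely measurable, and $g$ may be the indicator of any set of positive measure. Our last result concerns one noise and requires no switching. Its case (i) lies within the class of systems studied in \cite{LPP}.

\begin{theorem}\label{th:pot}
Let $m=1$, let the $\gamma_i$ be samples of smooth positive functions on $\overline G=[0,1]^n$, and let $G_0\subset G$ be nonempty and open. Let $a(x)$ be bounded, let $a_3$ be bounded and progressively measurable, and let $b\in C^1(\overline G)$ satisfy
\begin{equation}\label{eq:nondiag}
|\partial_ib(x)|\ne|\partial_jb(x)|\qquad\text{for all }x\in\overline G\text{ and }i\ne j.
\end{equation}
Assume that
\[
{\rm(i)}\ \ a_4=0,\ \ a_2=a(x)+b(x)\sin B(t),\qquad\text{or}\qquad{\rm(ii)}\ \ a_4=b(x),\ \ a_2-a_3a_4=a(x).
\]
Then there are $C,h_0>0$ such that, for all $h\le h_0$ and $y_0\in L^2_h(\Mh)$, there are $U,v\in L^2_{\mathbb F}(0,T;L^2_h(\Mh))$, with $U$ supported in $G_0\cap\Mh$, for which the solution of \eqref{eq:disc} satisfies
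\[
y(T)=0\ \text{ a.s.},\qquad\E\int_0^T\big(\|U\|^2+\|v\|^2\big)dt\le C\|y_0\|^2.
\]
Conversely, let $\gamma_i=1$ and $a=0$, and let $b$ be affine and violate \eqref{eq:nondiag}. Then there is a nonempty open set $G_0$ from which, in both cases, \eqref{eq:disc} is not null controllable for any $h$.
\end{theorem}

To our knowledge, neither mesh-uniform exact null controllability for arbitrary conductances in dimension $n\ge2$, nor null controllability of \eqref{eq:cont} for all measurable $\gamma$ in dimension $n\ge3$, has been obtained before under any condition on the noise.

The proof of Theorems \ref{th:disc} and \ref{th:cont} uses no Carleman estimate. Suppose that the observation of an adjoint state $z$ is very small. Analyticity in time shows that $\la z,p\ra$ is small, where $p$ is the heat flow of $g$ and is therefore positive. The coupling then passes smallness from $\la z,p\ra$ to $\la z,\beta_jp\ra$, with only a polynomial loss, and hence to all moments $\la z,\beta^\alpha p\ra$ up to a high order. A function with that many small moments is either small or rapidly oscillating, and in the second case it is dissipated quickly.

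Several ingredients have known origins. For a fixed mesh, the role played by products of the drift matrix and the coupling is that of Peng's rank condition \cite{Pe}. Lemma \ref{lem:ito} is a mean-square relative of Norris' lemma \cite{No}. Time analyticity is a standard tool for observability (see \cite{AEWZ}), and the final summation follows \cite{LR,Mi}. The use of a deterministic estimate path by path in Section \ref{sec:pot} is in the spirit of \cite{LWc}.

Section \ref{sec:interp} contains the main estimate, Theorem \ref{th:interp}. In Section \ref{sec:obs} we derive the observability inequalities and prove the three theorems above. The deterministic tools are placed in Appendices \ref{app:heat} and \ref{app:moment}.

\section{The interpolation estimate}\label{sec:interp}

In this section and in the appendices we assume (A1)--(A3) and treat $X=\Mh$ and $X=G$ together. The positive constants $C,c,\tau_0$ may change from line to line. They depend only on $n,\ell,\Gamma$ and $G$. Let $\Delta_\gamma$ denote $\sum_iD_i(\gamma_iD_i\,\cdot)$ or $\operatorname{div}(\gamma\nabla\cdot)$, with Dirichlet conditions. Its quadratic form $\En(w)$ is $\sum_i\int_{\Mh_i^*}\gamma_i|D_iw|^2$ or $\int_G\gamma\nabla w\cdot\nabla w$, the latter on $H^1_0(G)$.

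In terms of the new controls $\tilde v_k\triangleq a_3^ky+v_k$, the system reads
\begin{equation}\label{eq:reduced}
dy=\Big(Ly+gu+\sum_ka_4^k\tilde v_k\Big)dt+\sum_k\tilde v_k\,dB_k,\qquad L\triangleq\Delta_\gamma+a.
\end{equation}
After multiplying the state and the controls by $e^{-\Gamma t}$, we may assume that $-2\Gamma\le a\le0$. Then $L$ is self-adjoint and nonpositive, and we set $S(t)\triangleq e^{tL}$. The adjoint equation is
\begin{equation}\label{eq:adj}
dz+Lz\,dt=\sum_kZ_k\,dB_k,\qquad z(T)=z_T\in L^2_{\F_T}(\Omega;L^2(X)).
\end{equation}
Its solution satisfies
\begin{equation}\label{eq:cond}
z(t)=S(t'-t)\,\E[z(t')\mid\F_t],\qquad0\le t\le t'\le T.
\end{equation}
In particular $z(t)$ lies in the domain of $L$ for $t<T$, and \eqref{eq:adj} holds in $L^2(X)$ on $[0,T)$. We define
\[
M(t)^2\triangleq\E\|z(t)\|^2,\qquad\Ob^2\triangleq\E\int_0^T\Big(|\la z,g\ra|^2+\sum_k\|Z_k+a_4^kz\|^2\Big)dt.
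\]
By It\^o's formula,
\begin{equation}\label{eq:energy}
\frac{d}{dt}M(t)^2\ge2\,\E\,\En(z(t))\ge0.
\end{equation}

Given $i\in\mathbb N$, we set
\begin{equation}\label{eq:theta}
\theta_j\triangleq T-\frac{T}{(\ell+2)i+j}\quad(0\le j\le\ell+2),\qquad\tau\triangleq\theta_{\ell+2}-\theta_{\ell+1},\qquad\Lambda\triangleq\lceil\tau^{-5}\rceil.
\end{equation}
Then $\tau\le\theta_{j+1}-\theta_j\le4\tau$. In both cases of (A2), we can permute the components of $\beta$ so that
\begin{equation}\label{eq:blocks}
\text{for each }j\in\{1,\dots,\ell\}\text{ there is }k\text{ such that }a_4^k=\beta_j\text{ on }(\theta_j,\theta_{j+1}).
\end{equation}

\begin{theorem}\label{th:interp}
There are $c,\tau_0>0$ such that, if $\tau\le\tau_0$, every solution of \eqref{eq:adj} satisfies
\begin{equation}\label{eq:interp}
M(\theta_0)\le e^{\Lambda}\Ob+e^{-c\Lambda}M(\theta_{\ell+2}).
\end{equation}
\end{theorem}

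The proof has three steps. We first present two auxiliary inequalities (Section \ref{sub:aux}), then estimate the moments of $z$ (Section \ref{sub:mom}), and finally return to the norm of $z$ (Section \ref{sub:back}).

\subsection{Two auxiliary inequalities}\label{sub:aux}
For a real process $Y$ and an interval $I$, put $|Y|_I^2\triangleq\E\int_I|Y|^2dt$.

\begin{lemma}\label{lem:ito}
Let $\Lambda\in\mathbb N$, $\eta\ge0$, $0<\epsilon\le1$ and $0<t_2-t_1\le1$. Let $dY=Y_0\,dt+\sum_{k=1}^mY_k\,dB_k$ on $[t_1,t_2+2\epsilon]$, where all the processes are real and square integrable. Suppose that for each $t\in[t_1,t_2+\epsilon]$ there is a polynomial $\Pi_t$ of degree at most $\Lambda$, with coefficients in $L^2(\Omega)$, such that
\[
\Pi_t'(t)=Y_0(t),\qquad\big\|\E[Y(s)\mid\F_t]-\Pi_t(s)\big\|_\Omega\le\eta\quad\text{for }t\le s\le t+\epsilon.
\]
Then, with an absolute constant $C$,
\[
\max_{0\le k\le m}|Y_k|_{(t_1,t_2)}\le C\Lambda^3\epsilon^{-3/2}\big(|Y|_{(t_1,t_2+2\epsilon)}+\eta\big).
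\]
\end{lemma}

\begin{proof}
The derivative at $0$ of the $j$-th orthonormal Legendre polynomial of $(0,1)$ has modulus $j(j+1)\sqrt{2j+1}$. We rescale, expand $\Pi_t$ in this basis, and use that conditional expectation is a contraction. This gives
\[
\|Y_0(t)\|_\Omega\le C\Lambda^3\epsilon^{-3/2}\Big(\int_t^{t+\epsilon}\|\Pi_t(s)\|_\Omega^2\,ds\Big)^{1/2}\le C\Lambda^3\epsilon^{-3/2}\big(|Y|_{(t_1,t_2+2\epsilon)}+\eta\big).
\]
Hence the asserted bound holds for $|Y_0|_I$, where $I\triangleq(t_1,t_2+\epsilon)$. Let $\zeta$ equal $1$ on $[t_1,t_2]$ and decrease linearly to $0$ on $[t_2,t_2+\epsilon]$. It\^o's formula for $\zeta Y^2$ yields
\[
\sum_{k=1}^m\E\int_I\zeta Y_k^2\,dt=-\E\,Y(t_1)^2-\E\int_I\big(\zeta'Y^2+2\zeta YY_0\big)dt\le(1+\epsilon^{-1})|Y|_I^2+|Y_0|_I^2,
\]
and the bound for $k\ge1$ follows.
\end{proof}

The second inequality is deterministic. It is proved in Appendix \ref{app:moment}. For a multi-index $\alpha$ we write $\beta^\alpha=\beta_1^{\alpha_1}\cdots\beta_\ell^{\alpha_\ell}$.

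\begin{proposition}\label{pr:moment}
We have $\|S(s)g\|\le Cs^{-n/2}$ for $s>0$. Moreover, there are $C_1,\tau_0>0$ with the following property. For $0<\tau\le\tau_0$ there is a family of at most $C\tau^{-3n}$ times $s_\nu\in[\tau,C_1\tau]$ such that, with $p_\nu\triangleq S(s_\nu)g$ and $K\triangleq\lceil C_1\tau^{-4}\rceil$,
\begin{equation}\label{eq:moment}
\|w\|^2\le C\tau^6\En(w)+e^{CK}\sum_\nu\sum_{|\alpha|\le K}|\la w,\beta^\alpha p_\nu\ra|^2
\end{equation}
for every $w$ in the domain of $\En$.
\end{proposition}

\subsection{An estimate for the moments}\label{sub:mom}
Since $M$ is nondecreasing, \eqref{eq:interp} is trivial if $\Ob\ge e^{-\Lambda}M(\theta_{\ell+2})$. By homogeneity, we may therefore assume that
\begin{equation}\label{eq:normal}
M(\theta_{\ell+2})=1,\qquad\Ob\le e^{-\Lambda}.
\end{equation}
For a deterministic $p\in L^2(X)$ we write $[p]_I\triangleq|\la z,p\ra|_I$. Given $t<\theta_{\ell+2}$, consider
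\[
f(\sigma)\triangleq\big\la\E[z(\theta_{\ell+2})\mid\F_t],\,S(\theta_{\ell+2}-\sigma)p\big\ra,\qquad\operatorname{Re}\sigma<\theta_{\ell+2},
\]
where the inner product is extended bilinearly. By the spectral theorem, $f$ is holomorphic with values in $L^2(\Omega;\mathbb C)$, and
\begin{equation}\label{eq:fbound}
\|f(\sigma)\|_\Omega\le\|S(\theta_{\ell+2}-\operatorname{Re}\sigma)p\|\le\|p\|.
\end{equation}
By \eqref{eq:cond},
\begin{equation}\label{eq:fvalues}
f(\sigma)=\E[\la z(\sigma),p\ra\mid\F_t]\quad(t\le\sigma<\theta_{\ell+2}),\qquad f(t-s)=\la z(t),S(s)p\ra\quad(s\ge0).
\end{equation}

The next lemma moves smallness backward in time, and from $p$ to its heat flow. It loses a H\"older exponent, so we shall apply it only $\ell+1$ times in succession.

\begin{lemma}\label{lem:cont}
There is $\kappa\in(0,1)$, with the same dependence as $C$, such that for $1\le j\le\ell+1$, $\theta_0\le t\le\theta_j$ and $0\le s\le C_1\tau$,
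\[
\|\la z(t),S(s)p\ra\|_\Omega\le C\big(\tau^{-1/2}[p]_{(\theta_j,\theta_j+\tau/2)}\big)^\kappa\,\|S(\tau/4)p\|^{1-\kappa}.
\]
\end{lemma}

\begin{proof}
Let $C_2\triangleq4(\ell+1)+C_1$, and let $\mathcal R$ be the rectangle $-C_2-1<\operatorname{Re}\sigma<3/4$, $|\operatorname{Im}\sigma|<1$. The function $F(\sigma)\triangleq\int_0^\sigma f(\theta_j+\tau\sigma')\,d\sigma'$ is holomorphic in $\mathcal R$. By \eqref{eq:fbound}, $\|F\|_\Omega\le C\|S(\tau/4)p\|$ in $\mathcal R$. By \eqref{eq:fvalues}, $\|F\|_\Omega\le\tau^{-1/2}[p]_{(\theta_j,\theta_j+\tau/2)}$ on $[0,1/2]$.

In $\mathcal R\setminus[0,1/2]$, the harmonic measure of the slit $[0,1/2]$ is at least some $\kappa\in(0,1)$ at all points within distance $1/4$ of $[-C_2,0]$. Since $\log\|F\|_\Omega$ is subharmonic, the two-constants theorem gives the asserted bound for $\|F\|_\Omega$ at those points. Cauchy's estimate then gives it for $\|F'\|_\Omega$ on $[-C_2,0]$. It remains to evaluate $F'$ at $(t-s-\theta_j)/\tau$ and use \eqref{eq:fvalues}.
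\end{proof}

The coupling enters through the following lemma, which loses no exponent.

\begin{lemma}\label{lem:mult}
For $1\le j\le\ell$ and every integer $0\le q\le K$,
\[
[\beta_j^qp]_{(\theta_j,\theta_j+\tau/2)}\le\Lambda^{CK}\big([p]_{(\theta_j,\theta_j+\tau)}+e^{-\Lambda}\|p\|\big).
\]
\end{lemma}

\begin{proof}
Let $\epsilon\triangleq\tau/(4K)$ and $Y\triangleq\la z,p\ra$, so that $Y_0=-\la Lz,p\ra$ and $Y_k=\la Z_k,p\ra$. For $t\le\theta_{\ell+1}$, the function $f$ is bounded by $\|p\|$ in the disc $|\sigma-t|<\tau$. On $[t,t+\epsilon]$ it therefore differs from its Taylor polynomial of degree $\Lambda$ at $t$ by at most $2(4K)^{-\Lambda-1}\|p\|\le e^{-\Lambda}\|p\|$. Also $f'(t)=Y_0(t)$. Thus Lemma \ref{lem:ito} applies with $\eta=e^{-\Lambda}\|p\|$.

With $k$ as in \eqref{eq:blocks}, we have
\[
\la z,\beta_jp\ra=\la Z_k+a_4^kz,p\ra-Y_k\qquad\text{on }(\theta_j,\theta_{j+1}).
\]
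Using \eqref{eq:normal} for the first term and Lemma \ref{lem:ito} for the second, we obtain
\[
[\beta_jp]_{(\theta_j,t_2)}\le\Lambda^C\big([p]_{(\theta_j,t_2+2\epsilon)}+e^{-\Lambda}\|p\|\big)\qquad\text{if }\theta_j<t_2\le\theta_j+\tau-2\epsilon.
\]
We apply this successively to $p,\beta_jp,\dots,\beta_j^{q-1}p$, whose norms are at most $\Gamma^K\|p\|$. The interval shrinks by at most $2K\epsilon=\tau/2$ in total.
\end{proof}

We claim that, for $j=\ell+1,\ell,\dots,1$, there is $c_j>0$ such that, if $\tau_0$ is small enough,
\begin{equation}\label{eq:claim}
\|\la z(t),\beta^\alpha p_\nu\ra\|_\Omega\le e^{-c_j\Lambda}
\end{equation}
for all $\nu$, all $t\in[\theta_0,\theta_j]$, and all $|\alpha|\le K$ with $\alpha_1=\dots=\alpha_{j-1}=0$.

For $j=\ell+1$ only $\alpha=0$ occurs. The claim then follows from Lemma \ref{lem:cont} with $p=g$ and $s=s_\nu$, because $[g]_{(0,T)}\le\Ob\le e^{-\Lambda}$ and $\|S(\tau/4)g\|\le C\tau^{-n/2}$.

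Suppose that the claim holds for $j+1$. Write $\beta^\alpha p_\nu=\beta_j^{\alpha_j}p$ with $p=\beta_{j+1}^{\alpha_{j+1}}\cdots\beta_\ell^{\alpha_\ell}p_\nu$. Then $[p]_{(\theta_j,\theta_j+\tau)}\le e^{-c_{j+1}\Lambda}$, and both $p$ and $\beta^\alpha p_\nu$ have norm at most $e^{CK}$. Lemma \ref{lem:mult}, followed by Lemma \ref{lem:cont} with $s=0$, gives
\[
\|\la z(t),\beta^\alpha p_\nu\ra\|_\Omega\le\Lambda^{CK}\big(e^{-c_{j+1}\Lambda}+e^{-\Lambda}\big)^\kappa,\qquad\theta_0\le t\le\theta_j.
\]
Since $K\log\Lambda\le C\tau^{-4}\log(1/\tau)=o(\Lambda)$ as $\tau\to0$, the claim holds for $j$.

\subsection{Returning to the norm of the solution}\label{sub:back}
For $t\in[\theta_0,\theta_1]$, apply \eqref{eq:moment} to $w=z(t)$ and take expectations. The double sum has at most $C\tau^{-3n}(K+1)^\ell$ terms. By \eqref{eq:claim} with $j=1$, and by \eqref{eq:energy},
\[
M(t)^2\le C\tau^6\frac{d}{dt}M(t)^2+e^{-c_1\Lambda}.
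\]
Hence $e^{-t/(C\tau^6)}\big(M(t)^2-e^{-c_1\Lambda}\big)$ is nondecreasing on $[\theta_0,\theta_1]$. As $\theta_1-\theta_0\ge\tau$ and $M(\theta_1)\le1$, we get
\[
M(\theta_0)^2\le e^{-c_1\Lambda}+e^{-\tau^{-5}/C}\le e^{-2c\Lambda}.
\]
In view of \eqref{eq:normal}, this proves Theorem \ref{th:interp}.\qed

\section{Exact observability and null controllability}\label{sec:obs}

\subsection{Observability of the backward equation}

\begin{theorem}\label{th:obs}
Assume {\rm(A1)--(A3)}. Every solution of \eqref{eq:adj} satisfies
\[
\|z(0)\|^2\le C_T\,\E\int_0^T\Big(|\la z,g\ra|^2+\sum_{k=1}^m\|Z_k+a_4^kz\|^2\Big)dt.
\]
Here $C_T$ depends only on $n,\ell,\Gamma,G$ and $T$, and $C_T\le e^{C/T^5}$ for $T\le1$.
\end{theorem}

\begin{proof}
Let $\tau_i$ and $\Lambda_i$ be the quantities \eqref{eq:theta} at the index $i$, and let $M_i$ be the corresponding value of $M(\theta_0)$. Then $M(\theta_{\ell+2})=M_{i+1}$. Let $i_0$ be the first index with $\tau_i\le\tau_0$. We iterate \eqref{eq:interp} over $i\ge i_0$. Since $M_i\le M(T)<\infty$, the last term tends to zero, and
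\[
\|z(0)\|\le M_{i_0}\le\Ob\sum_{i\ge i_0}\exp\Big(\Lambda_i-c\sum_{i_0\le i'<i}\Lambda_{i'}\Big).
\]
For $i\ge i_0$ we have $cT^{-5}i^{10}\le\Lambda_i\le CT^{-5}i^{10}$. So the inner sum is at least $c\,i\Lambda_i$ for $i\ge2i_0$, and the exponent is at most $-\Lambda_i$ for $i\ge Ci_0$. The series therefore converges. If $T\le1$, then $i_0\le C$ and the sum is at most $e^{C/T^5}$.
\end{proof}

\subsection{Controllability of the forward equation}\label{sec:dual}

\begin{proof}[Proof of Theorems \ref{th:disc} and \ref{th:cont}]
For solutions of \eqref{eq:reduced} and \eqref{eq:adj}, It\^o's formula gives
\begin{equation}\label{eq:dual}
\E\la y(T),z_T\ra-\la y_0,z(0)\ra=\E\int_0^T\Big(u\la z,g\ra+\sum_k\la\tilde v_k,Z_k+a_4^kz\ra\Big)dt.
\end{equation}
As $z_T$ varies, the observations $\big(\la z,g\ra,(Z_k+a_4^kz)_k\big)$ form a subspace of $L^2_{\mathbb F}(0,T;\R\times L^2(X)^m)$. By Theorem \ref{th:obs}, the map that sends an observation to $-\la y_0,z(0)\ra$ is a well-defined linear form of norm at most $C_T^{1/2}\|y_0\|$. Let $(u,(\tilde v_k)_k)$ be its Riesz representative in the closure of that subspace. Then \eqref{eq:dual} gives $\E\la y(T),z_T\ra=0$ for every $z_T$, so $y(T)=0$ almost surely. Undoing the multiplication by $e^{-\Gamma t}$ changes the cost by a factor of at most $e^{2\Gamma T}$. The controls $u$ and $v_k=\tilde v_k-a_3^ky$ have the required properties.
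\end{proof}

\subsection{One noise and a random potential}\label{sec:pot}
We now prove Theorem \ref{th:pot}. In this subsection, constants may depend on all the data of that theorem, but not on $h$, and $h$ is small. We keep the notation $L=\Delta_\gamma+a$, with no sign condition on $a$. Put $b_0\triangleq b-a_4$, so that $b_0=b$ in case (i) and $b_0=0$ in case (ii). With the control $\tilde v=a_3y+v$, the adjoint equation and the observation are
\begin{equation}\label{eq:adj2}
dz+(L+b_0\sin B)z\,dt=Z\,dB,\qquad\Ob^2\triangleq\E\int_0^T\big(\|\chi_{G_0}z\|^2+\|Z+a_4z\|^2\big)dt.
\end{equation}
As before, $M(t)^2=\E\|z(t)\|^2$. It suffices to prove that $M(0)\le C\Ob$. The argument of Section \ref{sec:dual} then gives uniformly bounded null controls $(U,\tilde v)$, and the energy estimate for $y$ bounds $v=\tilde v-a_3y$.

\begin{lemma}\label{lem:exact}
Every solution of \eqref{eq:adj2} satisfies $M(T-h^2)\le h^{-C/h}\,\Ob$.
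\end{lemma}

\begin{proof}
Let $t_0\triangleq T-h^2$. We may assume that $M(t_0)=1$. Let $\bar z$ solve the forward equation
\begin{equation}\label{eq:zbar}
d\bar z=-(L+b_0\sin B)\bar z\,dt-a_4\bar z\,dB
\end{equation}
with $\bar z(t_0)=z(t_0)$. The process $z$ solves the same equation with the extra term $(Z+a_4z)\,dB$. Since $\|L\|\le Ch^{-2}$, It\^o's formula and Gronwall's lemma give
\begin{equation}\label{eq:zbarest}
c\le\E\|\bar z(t)\|^2\le C,\qquad\E\|z(t)-\bar z(t)\|^2\le C\Ob^2\qquad(t_0\le t\le T).
\end{equation}

\emph{Step 1: multiplication by $L$ and $b$.} For a trigonometric polynomial $P(\xi)$ with values in $L^2_h(\Mh)$, set $Y^P\triangleq\la\bar z,P(B)\ra$. Then $dY^P=Y^{\mathcal AP}dt+Y^{\mathcal BP}dB$, where
\[
\mathcal AP\triangleq\tfrac12P''-(L+b_0\sin\xi)P-a_4P',\qquad\mathcal BP\triangleq P'-a_4P.
\]
Let $\|P\|_*$ be the sum of the norms of the Fourier coefficients of $P$. If $\deg P\le j$, then $\deg\mathcal AP\le j+1$ and $\|\mathcal AP\|_*\le C(j^2+h^{-2})\|P\|_*$. Take $\Lambda\triangleq h^{-2}$ and $\epsilon\triangleq h^5$. For $\deg P\le1$ we obtain $\|\mathcal A^{\Lambda+1}P\|_*\le(Ch^{-4})^{\Lambda+1}\|P\|_*$.

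The $j$-th derivative of $s\mapsto\E[Y^P(s)\mid\F_t]$, for $s\ge t$, is $\E[Y^{\mathcal A^jP}(s)\mid\F_t]$. On $[t,t+\epsilon]$, the Taylor remainder of order $\Lambda$ is therefore at most $C(Ch)^{\Lambda+1}\|P\|_*\le e^{-\Lambda}\|P\|_*$. Write $[P]_j\triangleq|Y^P|_{(t_0,T-2j\epsilon)}$. We only use indices with $2j\epsilon\le h^2/2$. Lemma \ref{lem:ito} gives
\[
[\mathcal AP]_{j+1}+[\mathcal BP]_{j+1}\le h^{-C}\big([P]_j+e^{-\Lambda}\|P\|_*\big)\qquad\text{if }\deg P\le1.
\]
Let $p\in L^2_h(\Mh)$ be independent of $\xi$. In case (ii), $\mathcal Ap=-Lp$ and $\mathcal Bp=-bp$. In case (i),
\[
\mathcal Ap=-Lp-bp\sin\xi,\qquad\mathcal B\mathcal Ap=-bp\cos\xi,\qquad\mathcal B^2\mathcal Ap=bp\sin\xi.
\]
These have degree at most one, and they satisfy $Lp=-\mathcal Ap-\mathcal B^2\mathcal Ap$ and $|Y^{bp}|^2=|Y^{\mathcal{BA}p}|^2+|Y^{\mathcal B^2\mathcal Ap}|^2$. In both cases we conclude that
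\begin{equation}\label{eq:word}
[Lp]_{j+3}+[bp]_{j+3}\le h^{-C}\big([p]_j+e^{-\Lambda}\|p\|\big).
\end{equation}

\emph{Step 2: propagation along the mesh.} Let $\chi_x$ be the indicator of the node $x$. Let $e=\pm e_i$, suppose that $x$ and $x\pm he$ belong to $\Mh$, and put
\[
q(\eta)\triangleq\prod_{i'\ne i}\big(\eta-b(x+he_{i'})\big)\big(\eta-b(x-he_{i'})\big).
\]
By \eqref{eq:nondiag} and the uniform continuity of $\nabla b$, each factor has modulus at least $ch$ at $\eta=b(x+he)$. The function $q(b)$ vanishes at the neighbours of $x$ in the directions $i'\ne i$. Hence
\[
q(b)L\chi_x=c_+\chi_{x+he}+c_0\chi_x+c_-\chi_{x-he},\qquad|c_+|\ge ch^{2n-4},\quad|c_0|+|c_-|\le Ch^{-2}.
\]
The polynomial $q$ has degree $2n-2$ and bounded coefficients. So $2n-1$ applications of \eqref{eq:word} give
\begin{equation}\label{eq:step}
[\chi_{x+he}]_{j+6n}\le h^{-C}\big([\chi_x]_j+[\chi_{x-he}]_j+e^{-\Lambda}\big).
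\end{equation}
The set $G_0$ contains a box of $2\times\dots\times2$ nodes, on which $[\chi_x]_0\le C\Ob$ by \eqref{eq:zbarest}. Using \eqref{eq:step}, we enlarge the box by one layer at a time. It covers $\Mh$ after at most $nN$ enlargements, and $12n^2N\epsilon\le h^2/2$. Since $\|\bar z\|^2=h^{-n}\sum_x|\la\bar z,\chi_x\ra|^2$, we obtain
\[
ch^2\le\E\int_{t_0}^{t_0+h^2/2}\|\bar z\|^2dt\le h^{-C/h}\big(\Ob+e^{-1/h^2}\big)^2.
\]
For small $h$, the last exponential is absorbed by the left-hand side.
\end{proof}

The large constant in Lemma \ref{lem:exact} is compensated by iterating the relaxed observability estimate of Boyer and Le Rousseau \cite[Section 4]{BL}. (Its dual form, with the dependence on the time horizon, is recalled in \cite[Theorem 4 and (29)]{RZ}.) We use it in the following form. Given $V_0$, there are $C,c,h_0>0$ such that, if $h\le h_0$, $Ch\le t'-t\le T$ and $|V(s,x)|\le V_0$, every solution of $\partial_sw+\Delta_\gamma w+Vw=0$ satisfies
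\begin{equation}\label{eq:BL}
\|w(t)\|\le e^{C/(t'-t)}\Big(\int_t^{t'}\|\chi_{G_0}w\|^2ds\Big)^{1/2}+e^{-c/h}\|w(t')\|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:pot}]
We first check that
\begin{equation}\label{eq:relaxed}
M(t)\le e^{C/(t'-t)}\Ob+e^{-c/h}M(t')\qquad\text{if }0\le t<t'\le T\text{ and }t'-t\ge Ch.
\end{equation}
In case (ii), apply \eqref{eq:BL} path by path to $w(s)=\E[z(s)\mid\F_t]$ and use Jensen's inequality. In case (i), let $w$ be the pathwise solution with $V=a_2$ and $w(t')=z(t')$. Then
\[
(z-w)(s)=\int_s^{t'}e^{(\sigma-s)\Delta_\gamma}\big(a_2(z-w)\big)(\sigma)\,d\sigma-\int_s^{t'}e^{(\sigma-s)\Delta_\gamma}Z(\sigma)\,dB(\sigma).
\]
It\^o's isometry and Gronwall's lemma give $\E\|(z-w)(s)\|^2\le C\Ob^2$. So \eqref{eq:relaxed} follows from \eqref{eq:BL} for $w$.

Divide $(T/2,T-h^2)$ into $\lceil h^{-1/2}\rceil$ equal intervals and apply \eqref{eq:relaxed} on each of them. By Lemma \ref{lem:exact},
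\[
M(T/2)\le e^{Ch^{-1/2}}\Ob+e^{-ch^{-3/2}}M(T-h^2)\le\big(e^{Ch^{-1/2}}+1\big)\Ob.
\]
One more application of \eqref{eq:relaxed}, on $(0,T/2)$, gives $M(0)\le C\Ob$. This proves the first assertion.

For the converse, we may assume that $\partial_1b=-\partial_2b$, after relabelling the variables and, if needed, replacing $x_2$ by $1-x_2$. Let $G_0\triangleq\{x\in G:x_1\ne x_2\}$, and let $W$ be the space of functions $\psi(x_1,x_2)w(x_3,\dots,x_n)$, with $\psi$ given by \eqref{eq:kavian}. This space is invariant under $L$. It is also invariant under multiplication by $b$, since on $\{x_1=x_2\}$ the function $b$ depends only on $x_3,\dots,x_n$. Hence the solution of \eqref{eq:zbar} with $\bar z(0)\in W\setminus\{0\}$ stays in $W$, and $(z,Z)=(\bar z,-a_4\bar z)$ solves \eqref{eq:adj2} with $\Ob=0$. By duality, $\E\la y(T),\bar z(T)\ra=\la y_0,\bar z(0)\ra$ for all controls. Thus $y_0=\bar z(0)$ cannot be steered to zero.
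\end{proof}

\section{Concluding remarks}

The remainder in $\phi$-null controllability cannot be removed for the whole class of systems in \cite{LPP}. We have seen that it can be removed once a suitable space-dependent coupling or random potential is present, however small.

The terms $a_4^kv_k$ do not amount to a distributed drift control. If $u=0$ and $y(T)=0$ on the mesh, then \eqref{eq:reduced} is a finite-dimensional linear backward stochastic differential equation with zero terminal value, so $y_0=0$. Nor can the separation of points in (A2) be dropped. Let $\gamma_i=1$, $a=0$ and $(a_4^k)_k=(x_2,\dots,x_n)$, and let $g$ be even under $x_1\mapsto1-x_1$. The odd functions then form an invariant subspace orthogonal to $g$, and the last argument of Section \ref{sec:pot} rules out null controllability.

Our results do not cover convection terms or general adapted potentials, both of which are allowed in \cite{LPP}. The proofs use symmetry and regularity in time, and we do not know whether the conclusions persist in that generality. The diffusion controls remain distributed, and we have not tried to optimize the exponent in the cost $e^{C/T^5}$.

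\appendix

\section{Results related to the heat kernel}\label{app:heat}

When $X=G$ we put $h=0$. Let $\Cu(x,\rho)\triangleq\{x'\in X:|x'-x|_\infty\le\rho\}$ and $P_s\triangleq e^{s\Delta_\gamma}$. The operators $P_s$ are self-adjoint and preserve positivity. For $0\le w\in L^2(X)$, the comparison principle gives
\begin{equation}\label{eq:compare}
e^{-2\Gamma s}P_sw\le S(s)w\le P_sw.
\end{equation}
We use two classical estimates. There are $C_0,R\ge1$, depending only on $n$ and $\Gamma$, such that for $0\le w\in L^2(X)$,
\begin{align}
P_sw&\le C_0s^{-n/2}\textstyle\int_Xw&&(s>0),\label{eq:nash}\\
P_sw(x')&\le C_0P_{s+\rho^2}w(x'')&&(x',x''\in\Cu(x,\rho)).\label{eq:harnack}
\end{align}
The second holds whenever $x\in X$, $\rho>0$, $\rho\ge h$, $\delta(x)\ge R\rho$ and $s\ge\rho^2$.

For $X=G$ these are the bound of Nash \cite{Na} and the Harnack inequality of Moser \cite{Mo}. For $X=\Mh$ they follow by scaling from the continuous-time results of Delmotte \cite{De}. Indeed, extend the conductances by $1$ to the whole lattice, and add loops so that each vertex has weight $4n\Gamma$. The resulting graph satisfies volume doubling, the Poincar\'e inequality and the ellipticity condition of \cite{De}, with constants depending only on $n$ and $\Gamma$. In both settings, \eqref{eq:nash} uses the domination of the Dirichlet kernel by the whole-space kernel.

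On the mesh, the matrix $H\triangleq\Delta_\gamma+2n\Gamma h^{-2}$ has nonnegative entries. Thus $P_\sigma\ge e^{-2n\Gamma}(I+\sigma H)$ entrywise for $0<\sigma\le h^2$. For equal or adjacent nodes $x,x'\in\Mh$ and $w\ge0$, this gives
\begin{equation}\label{eq:jump}
P_sw(x)\le Ch^2\sigma^{-1}P_{s+\sigma}w(x'),\qquad0<\sigma\le h^2.
\end{equation}

Set $X_0\triangleq\{x\in X:\delta(x)\ge1/(2\Gamma)\}$.

\begin{lemma}\label{lem:chain}
Let $\tau\le\tau_0$, $x\in X_0$, and $x'\in X$ with $\delta(x')\ge\tau^3$. There is $\sigma\in[0,C\tau]$ such that
\[
P_sw(x)\le e^{C/\tau}P_{s+\sigma}w(x')\qquad\text{for all }s\ge\tau\text{ and }w\ge0.
\]
A single value $\sigma=\sigma_0$ can be used for all pairs $x,x'\in X_0$.
\end{lemma}

\begin{proof}
Suppose first that $\tau<4h$. Join $x$ to $x'$ in $\Mh$ by exactly $nN$ steps between equal or adjacent nodes, and apply \eqref{eq:jump} with time step $\tau h/4$. The total time is $nN\tau h/4\le n\tau$, and the total factor is $(Ch/\tau)^{nN}\le e^{Cn/\tau}$.

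Now let $\tau\ge4h$. A bounded Lipschitz domain is a John domain. So there is a curve from $x'$ to $x$, of length at most $C$, on which $\delta\ge c(\delta(x')+\lambda)$ at arclength $\lambda$. In the cube, the segment will do. Mark successive points along the curve at arclength spacing $\rho/2$, where $\rho\triangleq\min\{\tau,\delta/(2R)\}$ is evaluated at the current point. The number of marked points is at most
\[
C\big(\tau^{-1}+|\log\delta(x')|\big)\le C/\tau.
\]
We apply \eqref{eq:harnack} to consecutive points, starting from $x$. Each step takes time $\rho^2\le\tau^2$ and costs a factor $C_0$.

On the mesh we replace the marked points by their nearest nodes. Inequality \eqref{eq:harnack} still applies wherever $\delta\ge8Rh$, because there $\rho\ge4h$. The other points lie on an initial arc of length at most $Ch$, which we cross by boundedly many steps \eqref{eq:jump} with $\sigma=h^2$. This proves the inequality.

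If $x'\in X_0$ and $\tau_0$ is small, every step is of type \eqref{eq:harnack} with $\rho=\tau$. By repeating points, we make the number of steps the same for all pairs.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\tau\le\tau_0$, $x\in X$ and $\delta(x)\ge\tau^3$, then $P_sg(x)\ge e^{-C/\tau}$ for some $s\in[\tau,C\tau]$.
\end{lemma}

\begin{proof}
The function $\varphi\triangleq(\delta-1/(2\Gamma))_+$ is bounded, vanishes outside $X_0$, and satisfies $\En(\varphi)\le C$. By (A3), some point of $X$ has $\delta\ge1/\Gamma$, so $\|\varphi\|\ge c$. Jensen's inequality for the spectral measure gives
\[
\la P_\tau\varphi,\varphi\ra\ge\|\varphi\|^2\exp\big(-\tau\En(\varphi)/\|\varphi\|^2\big)\ge c.
\]
Hence $P_\tau\varphi\ge c$ at some point of $X_0$, and Lemma \ref{lem:chain} gives $P_{\tau+\sigma_0}\varphi\ge e^{-C/\tau}$ on $X_0$. By symmetry and (A3),
\[
\la P_{\tau+\sigma_0}g,\varphi\ra=\la g,P_{\tau+\sigma_0}\varphi\ra\ge e^{-C/\tau}.
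\]
Thus $P_{\tau+\sigma_0}g\ge e^{-C/\tau}$ at some point of $X_0$. A second application of Lemma \ref{lem:chain} finishes the proof.
\end{proof}

\section{Technical steps for the moment inequality}\label{app:moment}

Let $\tau\le\tau_0$ and $r\triangleq\tau^3$. We choose points $x_\nu\in X$ and sets $\Cu_\nu\subset\Cu_\nu'\subset X$ as follows.
\begin{itemize}
\item If $h\le r$, then $\{x_\nu\}$ is a maximal subset of $\{x\in X:\delta(x)\ge2Rr\}$ with mutual distances larger than $r$ in the maximum norm. We set $\Cu_\nu\triangleq\Cu(x_\nu,r)$ and $\Cu_\nu'\triangleq\Cu(x_\nu,2r)$. These sets cover $\{\delta\ge2Rr\}$.
\item If $h>r$, then $\{x_\nu\}=\Mh$ and $\Cu_\nu=\Cu_\nu'\triangleq\{x_\nu\}$.
\end{itemize}
In both cases there are at most $Cr^{-n}$ indices, and the sets $\Cu_\nu'$ have bounded overlap. Writing $|\cdot|$ for the measure on $X$, we also have
\[
cr^n\le|\Cu_\nu|,\qquad|\Cu_\nu'|\le C|\Cu_\nu|,\qquad\operatorname{dist}(\Cu_\nu,X\setminus\Cu_\nu')\ge r,\qquad\delta(x_\nu)\ge r.
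\]

\begin{lemma}\label{lem:flat}
For each $\nu$ there are $s_\nu\in[\tau,C\tau]$ and $\mu_\nu\ge e^{-C/\tau}$ such that $p_\nu=S(s_\nu)g$ satisfies $\mu_\nu\le p_\nu\le C\mu_\nu$ on $\Cu_\nu'$, and $0\le p_\nu\le C\tau^{-n/2}$ on $X$.
\end{lemma}

\begin{proof}
By \eqref{eq:compare}, it suffices to treat $P_s$ in place of $S(s)$. The bound on $X$ is \eqref{eq:nash}. If $h>r$, the rest is Lemma \ref{lem:lower}.

Let $h\le r$ and $\rho\triangleq2r$. Take $s$ from Lemma \ref{lem:lower} at the point $x_\nu$, and put $\omega_j\triangleq P_{s+2j\rho^2}g(x_\nu)$. Then $\omega_0\ge e^{-C/\tau}$, and $\omega_j\le C\tau^{-n/2}$ for all $j$. So there is a first $j\ge0$ with $\omega_{j+1}\le2\omega_j$, and it satisfies $j\le C/\tau$ and $\omega_j\ge\omega_0$. Set $s_\nu\triangleq s+(2j+1)\rho^2\le C\tau$. Two applications of \eqref{eq:harnack} give
\[
C_0^{-1}\omega_j\le P_{s_\nu}g\le C_0\,\omega_{j+1}\le2C_0\,\omega_j\qquad\text{on }\Cu_\nu'.\qedhere
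\]
\end{proof}

\begin{lemma}\label{lem:poly}
For each $\nu$ and each integer $K\ge1/r$, there are a real polynomial $q_\nu$ on $\R^\ell$ of degree at most $K$ and a measurable function $F_\nu$ on $X$ such that
\[
\chi_{\Cu_\nu}\le F_\nu\le\chi_{\Cu_\nu'},\qquad|F_\nu-q_\nu(\beta)|\le CK^\ell e^{-cKr}\quad\text{on }X.
\]
The sum of the moduli of the coefficients of $q_\nu$ is at most $e^{CK}$.
\end{lemma}

\begin{proof}
Let $W\subset\R^\ell$ be the open neighbourhood of $\beta(\Cu_\nu)$ of radius $r/(2\Gamma)$. By (A2), the set $\beta(X\setminus\Cu_\nu')$ is at distance at least $r/(2\Gamma)$ from $W$. Let $\Phi$ be the convolution of $\chi_W$ with the centred Gaussian density of covariance $(r/K)I$. Then $0\le\Phi\le1$, and the Gaussian tail bound gives
\[
1-\Phi(\beta)\le Ce^{-cKr}\ \text{ on }\Cu_\nu,\qquad\Phi(\beta)\le Ce^{-cKr}\ \text{ on }X\setminus\Cu_\nu'.
\]
Define $F_\nu$ to be $1$ on $\Cu_\nu$, $0$ outside $\Cu_\nu'$, and $\Phi(\beta)$ elsewhere. It remains to approximate $\Phi$ on the ball $|\eta|\le\Gamma$.

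We have $\Phi(\eta)=\int_{\R^\ell}e^{\mathrm i\xi\cdot\eta}\Psi(\xi)\,d\xi$ with $|\Psi(\xi)|\le Ce^{-r|\xi|^2/(2K)}$. Hence $\int|\Psi|\le C(K/r)^{\ell/2}\le CK^\ell$, and restricting the integral to $|\xi|\le K/(e^2\Gamma)$ changes $\Phi$ by at most $CK^\ell e^{-cKr}$. For these $\xi$ and for $|\eta|\le\Gamma$, the function $e^{\mathrm i\xi\cdot\eta}$ differs from its Taylor polynomial of degree $K$ in $\eta$ by at most
\[
(K/e^2)^{K+1}/(K+1)!\le e^{-K}.
\]
The moduli of the coefficients of that polynomial sum to at most $e^{\sqrt\ell|\xi|}\le e^{CK}$. We obtain $q_\nu$ by substituting it in the restricted integral and taking the real part.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:moment}]
The first assertion follows from \eqref{eq:compare}, \eqref{eq:nash} and (A3). Let $K\ge1/r$. By Lemmas \ref{lem:flat} and \ref{lem:poly}, we have $\int_XF_\nu p_\nu\ge\mu_\nu|\Cu_\nu|\ge e^{-C/\tau}$, and
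\[
\pi_\nu\triangleq\frac{F_\nu p_\nu}{\int_XF_\nu p_\nu}
\]
is a probability density supported in $\Cu_\nu'$ and bounded by $C/|\Cu_\nu'|$. If $\bar w_\nu$ denotes the mean of $w$ on $\Cu_\nu'$, it follows that $|\la w,\pi_\nu\ra-\bar w_\nu|^2\le C|\Cu_\nu'|^{-1}\int_{\Cu_\nu'}|w-\bar w_\nu|^2$. Therefore
\[
\int_{\Cu_\nu'}|w|^2\le C\int_{\Cu_\nu'}|w-\bar w_\nu|^2+C|\la w,\pi_\nu\ra|^2.
\]
If $h>r$, the first term on the right vanishes. If $h\le r$, its sum over $\nu$ is at most $Cr^2\En(w)$, by Poincar\'e's inequality on cubes and the bounded overlap. In that case we also have $\int_{\{\delta<2Rr\}}|w|^2\le Cr^2\En(w)$. For $X=G$ this follows from Hardy's inequality, and for $X=\Mh$ it follows by summing differences from the nearest face. Thus, in every case,
\begin{equation}\label{eq:poinc}
\|w\|^2\le Cr^2\En(w)+C\sum_\nu|\la w,\pi_\nu\ra|^2.
\end{equation}
By Lemmas \ref{lem:flat} and \ref{lem:poly} again,
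\[
|\la w,\pi_\nu\ra|\le e^{C/\tau}\big(|\la w,q_\nu(\beta)p_\nu\ra|+K^\ell e^{-cKr}\|w\|\big).
\]
There are at most $C\tau^{-3n}$ indices, and $K^{2\ell}e^{-cKr}\le Cr^{-2\ell}$. So the terms containing $\|w\|$ contribute at most $e^{C/\tau-cKr}\|w\|^2$ to the right-hand side of \eqref{eq:poinc}, with $C$ and $c$ independent of $K$. For $K=\lceil C_1\tau^{-4}\rceil$ we have $Kr\ge C_1/\tau$, and this contribution is at most $\frac12\|w\|^2$ if $C_1$ is large. We also take $C_1$ so large that $s_\nu\le C_1\tau$. Expanding $q_\nu$ in monomials and recalling that $r^2=\tau^6$, we obtain \eqref{eq:moment}.
\end{proof}

\end{document}
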